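# A Sign-Flip Perspective on the Spectra of Neural Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a wide network have the same leading spectrum over the boolean cube, the sphere, and the Gaussian? Does it take three computations to see this? Yang and Salman showed that over each of these distributions, the degree $k$ eigenvalue of a neural kernel is $(\Phi^{(k)}(0,1,1)+o(1))\,d^{-k}$, where $\Phi$ is the function defining the kernel. We give one short proof for all three. Sign flips split the kernel into blocks, and a single test function bounds the top eigenvalue of each block from below. These bounds add up to the whole trace, so each of them is sharp. The original statement also ranks the eigenvalues by size. We show by example that this ranking needs a correction, and we prove the corrected form.

## 1 Introduction

An infinitely wide multilayer perceptron (MLP) comes with two kernels. The *Conjugate Kernel* (CK) is its covariance at initialization (Daniely et al., 2016), and the *Neural Tangent Kernel* (NTK) drives its training (Jacot et al., 2018). The main theorem of Yang and Salman (2019, Section 3) describes their spectra in large input dimension $d$. It asserts that over the cube, the sphere, and the standard Gaussian, the $k$th largest distinct eigenvalue $\kappa_{d,k}$ has multiplicity $d^k/k!+o(d^k)$ and satisfies $d^k\kappa_{d,k}\to\Phi^{(k)}(0,1,1)$.

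Their proof treats the distributions separately. The cube takes finite differences and a binomial tail bound. The sphere takes a quoted series for Gegenbauer coefficients. The Gaussian takes Rodrigues' formula, the truncation of a triple integral, and repeated integration by parts. Is there a common reason for the common answer?

There is, and it only requires the symmetries of the cube. Because the kernel is a sum of squares, a lower bound on an eigenvalue comes from throwing terms away. Because the trace is known, no separate upper bound is needed.

**Our Contributions**

- We prove the eigenvalue limit and the multiplicity for all three distributions at once, for both kernels and any depth (Theorem 3.1(a, b)). The argument uses no spherical harmonics, finite differences, or integration by parts. It recovers all three of Yang and Salman's limit theorems (Appendix C.4).
- We show that their theorem, read literally, is false. Vanishing Taylor coefficients can shift the ranking, and over the Gaussian so can eigenvalues of negligible total weight (Section 4). We prove the literal statement over the cube and the sphere when the coefficients up to order $k$ are nonzero, and a corrected ranking over all three distributions (Theorem 3.1(c, d)).

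Appendix A discusses earlier work and the ideas we borrow. Appendices B and C contain the complete proof, which invokes no lemma of Yang and Salman.

## 2 Neural Kernels and Input Distributions

**Conjugate Kernel and Neural Tangent Kernel.** For a positive semidefinite kernel $\Sigma$ and a function $\psi$, let $\mathrm V_\psi(\Sigma)(x,y)=\mathbb E_{f\sim\mathcal N(0,\Sigma)}\,\psi(f(x))\psi(f(y))$. An $L$-layer MLP with activation $\phi$ has CK $\Sigma^L$ and NTK $\Theta^L$, where

$$
\begin{aligned}
\Sigma^1(x,y)=\Theta^1(x,y)&=\sigma_w^2\langle x,y\rangle/d+\sigma_b^2,\\
\Sigma^l&=\sigma_w^2\,\mathrm V_\phi(\Sigma^{l-1})+\sigma_b^2,\\
\Theta^l&=\Sigma^l+\sigma_w^2\,\Theta^{l-1}\,\mathrm V_{\phi'}(\Sigma^{l-1}).
\end{aligned}\tag{1}
$$

Products are pointwise, and $\phi,L,\sigma_w,\sigma_b$ do not depend on $d$.

We assume that $\phi$ is measurable and polynomially bounded. For the NTK we assume the same of $\phi'$, as Yang and Salman do in the regularity theorem on which their proof rests. Some condition on $\phi'$ is unavoidable, since the bounded activation $\sin(e^{z^4})$ has an infinite NTK. Appendix D weakens these conditions.

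**Neural Kernels.** Write $x=\sqrt{dq}\,u$ and $y=\sqrt{dq'}\,v$ with $u,v$ unit vectors, and put $t=\langle u,v\rangle$. By (1), the CK and the NTK each have the form

$$K(x,y)=\Phi(t,q,q')$$

with $\Phi$ independent of $d$. We write

$$c_k=\Phi^{(k)}(0,1,1)/k!,$$

where derivatives are taken in $t$. Appendix B shows that these coefficients exist, are nonnegative, and sum to $\Phi(1,1,1)$.

**Kernels as Integral Operators.** The input $x$ is uniform on $\{\pm1\}^d$, uniform on $\sqrt d\,\mathcal S^{d-1}$, or distributed as $\mathcal N(0,I_d)$. In each case $q$ and $u$ are independent. The kernel acts on $L^2$ by $Kf(x)=\mathbb E_y\,K(x,y)f(y)$.

## 3 The Spectrum in High Dimension

**Brief review of parity.** For $S\subseteq[d]$, let $V_S$ consist of the $L^2$ functions that are odd in each coordinate in $S$ and even in each other coordinate. These are the joint eigenspaces of the $d$ coordinate reflections, which are commuting self-adjoint involutions. Hence $L^2=\bigoplus_S V_S$, orthogonally.

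The operator $K$ commutes with reflections, so it preserves each $V_S$. It also commutes with permutations, so its restriction to $V_S$ depends only on $|S|$, up to unitary equivalence. Writing $K_k$ for the restriction to $V_{[k]}$, we find that

$$K\text{ is the direct sum of }\tbinom dk\text{ copies of }K_k,\qquad k=0,\dots,d.\tag{2}$$

Let $\lambda_{d,k}$ be the largest eigenvalue of $K_k$. All rankings below start from $0$.

**Theorem 3.1.** *Let $K$ be the CK or NTK of an MLP as in Section 2, over any of the three distributions. Fix $k\ge0$ and let $d\to\infty$.*

*(a) The eigenvalue $\lambda_{d,k}$ of $K$ has multiplicity at least $\binom dk$, and*

$$d^k\lambda_{d,k}\to\Phi^{(k)}(0,1,1).$$

*(b) If $c_k>0$, its eigenspace has dimension $d^k/k!+o(d^k)$, and all larger eigenvalues together have multiplicity $o(d^k)$.*

*(c) Over the cube and the sphere, if $c_0,\dots,c_k>0$, then for large $d$ it is the $k$th largest distinct eigenvalue $\kappa_{d,k}$.*

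*(d) Over any of the three distributions, suppose $c_k>0$, and fix $0<\varepsilon<\min\{c_j:j\le k,\ c_j>0\}$. Rank only those distinct eigenvalues whose eigenspaces contribute at least $\varepsilon$ to $\operatorname{tr}K$. For large $d$, the rank of $\lambda_{d,k}$ is $\#\{j<k:c_j>0\}$. In particular, it is $k$ when $c_0,\dots,c_k>0$.*

### 3.1 Lower Bounds Suffice

Here is the intuition behind the proof in Appendix C. Let

$$\chi_k=u_1\cdots u_k\in V_{[k]}.$$

When $c_kt^k$ is multiplied out, the product $\chi_k(u)\chi_k(v)$ appears with coefficient $k!\,c_k$. All other terms of the kernel are positive semidefinite, and $\|\chi_k\|^2\approx d^{-k}$. So we expect $\binom dk\lambda_{d,k}\ge c_k-o(1)$ for every $k$.

On the other hand, $\sum_k\binom dk\lambda_{d,k}\le\operatorname{tr}K\to\sum_kc_k$. The lower bounds therefore exhaust the trace. None of them can have slack, and the remaining eigenvalues have vanishing sum.

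## 4 Clarifying the "$k$th Largest Eigenvalue"

The largest eigenvalue tends to $c_0$ whenever $c_0>0$, which is why the count must start from $0$. Even then, the unqualified ranking fails in two ways.

**Vanishing coefficients.** Take $\phi(z)=z$, $\sigma_w=1$, $\sigma_b=0$. The CK is $\langle x,y\rangle/d$, whose distinct eigenvalues are $1/d$ and $0$ over all three distributions. Thus $\kappa_{d,1}=0$, although $\Phi'(0,1,1)=1$.

**Radial eigenvalues.** Over the Gaussian, take $\phi(z)=z^2$, $L=2$, $\sigma_w=\sigma_b=1$. The CK is

$$K(x,y)=1+(q+1)(q'+1)+2\bigl(1+\langle x,y\rangle/d\bigr)^2.$$

Here $\Phi(t,1,1)=7+4t+2t^2$, so $c_0,c_1,c_2>0$. With $\eta=2/d$ and $T_x=xx^\top-qI$,

$$K(x,y)=\bigl[3+(q+1)(q'+1)+\eta qq'\bigr]+\frac4d\langle x,y\rangle+\frac2{d^2}\operatorname{tr}(T_xT_y).$$

The three terms have orthogonal ranges: the span of $1$ and $q$, the linear functions, and the traceless quadratic forms. The last two terms act on their ranges as $4/d$ and $4/d^2$. In the orthonormal basis $1,\ (q-1)/\sqrt\eta$, the first has matrix

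$$\begin{pmatrix}7+\eta&(2+\eta)\sqrt\eta\\(2+\eta)\sqrt\eta&(1+\eta)\eta\end{pmatrix},$$

with trace $7+o(1)$ and determinant $\eta(3+4\eta)$. For large $d$, the distinct nonzero eigenvalues are therefore

$$7+o(1)\;>\;\frac4d\;>\;\frac{6/7+o(1)}d\;>\;\frac4{d^2}.$$

So $\kappa_{d,2}$ is simple and $d^2\kappa_{d,2}\to\infty$. The predicted eigenvalue $4/d^2$ is present with the predicted multiplicity, but one place lower. The threshold in Theorem 3.1(d) removes the extra eigenvalue.

## 5 Conclusion

The three distributions share their leading spectrum because they share the symmetries of the cube, and because in each the norm concentrates and is spread over many coordinates. Given this, one test function per degree determines the eigenvalues that carry all but $o(1)$ of the trace. Appendix D shows that other distributions with these features behave in the same way.

## References

- D. Azevedo and V. A. Menegatto. Eigenvalues of dot-product kernels on the sphere. 2015.
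- C. Berg, A. P. Peron, and E. Porcu. Schoenberg's theorem for real and complex Hilbert spheres revisited. arXiv:1701.07214, 2017.
- C. Berg and E. Porcu. From Schoenberg coefficients to Schoenberg functions. *Constructive Approximation*, 2017.
- O. Cohen, O. Malka, and Z. Ringel. Learning curves for deep neural networks: a Gaussian field theory perspective. arXiv:1906.05301, 2019.
- A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. arXiv:1602.05897, 2016.
- K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244, 2021.
- B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. arXiv:1904.12191, 2019.
- I. Han, A. Zandieh, J. Lee, R. Novak, L. Xiao, and A. Karbasi. Fast neural kernel embeddings for general activations. arXiv:2209.04121, 2022.
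- A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- D. Karkada, J. Turnbull, Y. Liu, and J. B. Simon. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878, 2025.
- T. Liang, A. Rakhlin, and X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- L. Rizzi, A. Wortsman Zurich, and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.
- G. Yang and H. Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.

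## A Related Works

Over the sphere, the limit in Theorem 3.1(a) goes back at least to Berg and Porcu (2017). Berg et al. (2017) derive it from Rodrigues' formula; see also Ghorbani et al. (2019). It also follows quickly from an explicit series for the eigenvalues, such as that of Azevedo and Menegatto (2015). These arguments rest on Gegenbauer identities and are specific to the sphere.

Over Gaussians, Wortsman and Loureiro (2025) determine the eigenvalues of kernels $h(\langle x,y\rangle)$ up to constants. They change basis from monomial to Hermite features, following Liang et al. (2020). Rizzi et al. (2026) sharpen these bounds in high dimension, and Karkada et al. (2025) prove a Hermite eigenstructure in wide-kernel limits. These works allow anisotropic data, which we do not. They do not cover the general dependence on $\|x\|$ and $\|y\|$ found in a CK or NTK. The only earlier proof we know that handles these kernels over all three distributions is that of Yang and Salman (2019).

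Several of our ingredients are borrowed:

- The Hermite expansion of neural kernels is due to Daniely et al. (2016). Versions with varying norms appear in Yang and Salman (2019), Donhauser et al. (2021), and Han et al. (2022). Lemma B.1 is a convenient form of it.
- The spaces $V_S$ come from boolean Fourier analysis (O'Donnell, 2014).
- Bounding an eigenvalue by the trace divided by its multiplicity is standard; see, for example, Cohen et al. (2019).
- Trapping the top eigenvalue of a block between a Rayleigh quotient and a trace is the opening move of Yang and Salman's Gaussian proof. They then compute the limits of both ends by integration by parts.
- The passage from lower bounds with the right total to convergence is the argument behind Scheffé's lemma.

What we add is their combination. With parity blocks and a common trace budget, neither end has to be computed.

## B A Basic Property of Neural Kernels

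Call a function on $(0,\infty)$ *tame* if it is continuous and its absolute value is bounded by a polynomial. Throughout, $Z\sim\mathcal N(0,1)$.

**Lemma B.1.** *The CK and the NTK each have a countable expansion*

$$\Phi(t,q,q')=\sum_\alpha g_\alpha(q)\,g_\alpha(q')\,t^{n_\alpha},\tag{3}$$

*independent of $d$, in which the $n_\alpha\ge0$ are integers, the $g_\alpha$ are continuous on $(0,\infty)$, and the diagonal $D(q)=\sum_\alpha g_\alpha(q)^2$ is tame.*

Any such series converges absolutely for $|t|\le1$ by Cauchy–Schwarz, and each $g_\alpha$ is tame. Setting $q=q'=1$ gives a power series in $t$, so

$$c_k=\sum_{\alpha:\,n_\alpha=k}g_\alpha(1)^2,\qquad\sum_kc_k=D(1)<\infty.\tag{4}$$

*Proof.* The kernels with such an expansion include $\Sigma^1=\sigma_w^2\sqrt{qq'}\,t+\sigma_b^2$ and the nonnegative constants. They are closed under sums and products. By (1), it remains to pass from $\Sigma=\Sigma^{l-1}$ to $\mathrm V_\psi(\Sigma)$ for polynomially bounded $\psi$.

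The diagonal $D$ of $\Sigma$ is either identically zero or everywhere positive. This follows by induction on $l$, since for $s>0$ the moment $\mathbb E\,\phi(sZ)^2$ vanishes exactly when $\phi=0$ almost everywhere. If $D\equiv0$, then $\mathrm V_\psi(\Sigma)$ is the constant $\psi(0)^2$.

Otherwise put $s=\sqrt{D(q)}$, $s'=\sqrt{D(q')}$, and $b_m(s)=\mathbb E\,\psi(sZ)h_m(Z)$, where the $h_m$ are the orthonormal Hermite polynomials. Fact B.2 gives

$$\mathrm V_\psi(\Sigma)(x,y)=\sum_{m\ge0}\frac{b_m(s)}{s^m}\,\frac{b_m(s')}{s'^m}\,\Sigma(x,y)^m.$$

Multiplying out the powers of $\Sigma$ produces a series of the form (3), with radial factors $b_m(s)s^{-m}g_{\alpha_1}(q)\cdots g_{\alpha_m}(q)$. Their squares sum to $\sum_mb_m(s)^2=\mathbb E\,\psi(sZ)^2$. This is polynomially bounded in $q$, and its finiteness justifies the rearrangement. Finally, $b_m(s)$ and $\mathbb E\,\psi(sZ)^2$ are continuous in $s>0$: write them as integrals against the $\mathcal N(0,s^2)$ density and apply dominated convergence. ∎

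**Fact B.2** (Mehler; see O'Donnell, 2014, Chapter 11). *Let $Z,Z'$ be jointly Gaussian, each standard, with correlation $\rho\in[-1,1]$. If $f,g\in L^2(\mathcal N(0,1))$ have coefficients $\hat f_m,\hat g_m$ in the orthonormal Hermite basis, then $\mathbb E\,f(Z)g(Z')=\sum_m\hat f_m\hat g_m\rho^m$.*

## C Omitted Proofs

We abbreviate $\lambda_{d,k}$ to $\lambda_k$. Besides symmetry and the independence of $q$ and $u$, the main argument uses two limits:

$$\mathbb E\,g(q)\to g(1)\ \text{ for every tame }g,\qquad d^k\,\mathbb E\,\chi_k^2\to1.\tag{5}$$

Both are trivial over the cube. Over the Gaussian, the first holds because $q\to1$ in probability and each moment $\mathbb E\,q^r=\prod_{i=0}^{r-1}(1+2i/d)$ is bounded in $d$. The second then follows from $1=\mathbb E\,x_1^2\cdots x_k^2=d^k\,\mathbb E\,q^k\,\mathbb E\,\chi_k^2$. Over the sphere, $q=1$ and $u$ has the same law as over the Gaussian.

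### C.1 The $d\to\infty$ Limit

*Proof of Theorem 3.1(a).* Multiplying out $t^{n_\alpha}=(\sum_iu_iv_i)^{n_\alpha}$ in (3) writes the quadratic form of $K$ as a sum of squares:

$$\langle f,Kf\rangle=\sum_\alpha\ \sum_{i\in[d]^{n_\alpha}}\bigl\langle f,\ g_\alpha(q)\,u_{i_1}\cdots u_{i_{n_\alpha}}\bigr\rangle^2.\tag{6}$$

The squares of the functions paired with $f$ add up pointwise to $D(q)$, which is integrable. This justifies the interchange of sum and expectation. Summing (6) over an orthonormal basis shows that $K$ is positive semidefinite with trace $\mathbb E\,D(q)$. By (2), (4), and (5),

$$\sum_j\binom dj\operatorname{tr}K_j=\operatorname{tr}K\to\sum_jc_j.\tag{7}$$

Let $r_k=\langle\chi_k,K\chi_k\rangle/\mathbb E\,\chi_k^2$. Since $\chi_k\in V_{[k]}$,

$$0\le r_k\le\lambda_k\le\operatorname{tr}K_k.$$

*We first bound $r_k$ from below.* Take $f=\chi_k$ in (6). Keep only the terms in which $n_\alpha=k$ and $i$ is one of the $k!$ orderings of $1,\dots,k$. By independence, each equals $(\mathbb E\,g_\alpha(q))^2(\mathbb E\,\chi_k^2)^2$. Hence

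$$\binom dk r_k\ \ge\ k!\binom dk\,\mathbb E\,\chi_k^2\sum_{\alpha:\,n_\alpha=k}\bigl(\mathbb E\,g_\alpha(q)\bigr)^2.$$

By (5), the factor before the sum tends to $1$ and each summand tends to $g_\alpha(1)^2$. Fatou's lemma and (4) give $\liminf\binom dkr_k\ge c_k$, for every $k$.

*The other degrees now supply the upper bound.* By (7) and Fatou's lemma again,

$$\limsup\binom dk\operatorname{tr}K_k\ \le\ \sum_jc_j-\sum_{j\ne k}\liminf\binom djr_j\ \le\ c_k.$$

Since $\binom dk\sim d^k/k!$, we conclude that

$$d^kr_k,\quad d^k\lambda_k,\quad d^k\operatorname{tr}K_k\quad\text{all tend to}\quad k!\,c_k=\Phi^{(k)}(0,1,1).\tag{8}$$

The lower bound on the multiplicity is (2). ∎

### C.2 Multiplicity and Rank

*Proof of Theorem 3.1(b, d).* Fix $J\ge k$, and let $F=\{j\le J:c_j>0\}$ and $\tau_J=\sum_{j>J}c_j$. By (8), for large $d$ the $\lambda_j$ with $j\in F$ are strictly decreasing in $j$.

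List the eigenvalues of $K$ with multiplicity. For each $j\in F$, remove the $\binom dj$ copies of $\lambda_j$ supplied by (2), and call the remaining eigenvalues *leftovers*. By (7) and (8), the leftovers sum to $\tau_J+o(1)$.

*For (b),* count the eigenvalues that are at least $\lambda_k$, apart from the $\binom dk$ removed copies of $\lambda_k$. The removed copies of $\lambda_j$ with $j<k$ number $O(d^{k-1})$. The leftovers that are at least $\lambda_k$ number at most

$$\frac{\tau_J+o(1)}{\lambda_k}=\Bigl(\frac{\tau_J}{c_k}+o(1)\Bigr)\binom dk.$$

Since $\tau_J\to0$ as $J\to\infty$, the count is $o(d^k)$. This proves both claims in (b).

*For (d),* choose $J$ with $\tau_J<\varepsilon$. For large $d$, an eigenspace contributing at least $\varepsilon$ cannot consist of leftovers alone, so its eigenvalue is some $\lambda_j$ with $j\in F$. Conversely, each $\lambda_j$ with $j\in F$ and $j\le k$ is ranked, because $\binom dj\lambda_j\to c_j>\varepsilon$. The ranked eigenvalues above $\lambda_k$ are thus exactly the $\lambda_j$ with $j<k$ and $c_j>0$. ∎

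### C.3 Exact Rank over the Cube and the Sphere

This is the only part of the proof that needs the classical diagonalization, and it needs no formula for the eigenvalues.

**Fact C.1.** *Over the cube or the sphere, let $H_j$ be the space of polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. Then $L^2=\bigoplus_jH_j$, and a kernel that is a continuous function of $t$ acts on each nonzero $H_j$ as a scalar $a_j$.*

Over the cube this is (2), since $V_S$ is spanned by $\prod_{i\in S}x_i$. Over the sphere it is the Funk–Hecke theorem; see, for example, Ghorbani et al. (2019).

*Proof of Theorem 3.1(c).* A monomial of degree less than $j$ omits one of $x_1,\dots,x_j$, so it is orthogonal to $V_{[j]}$. Hence $\chi_j\in H_j$ and $a_j=r_j$ for $j\le d$. By (8), $d^ja_j\to j!\,c_j$ for each fixed $j$.

We also need a bound that is uniform in $j\ge2k+2$. Let $f\in H_j$ have norm $1$. The powers $t^n$ with $n<j$ annihilate $f$, so

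$$a_j=\sum_{n\ge j}c_n\,\mathbb E\bigl[f(x)f(y)t^n\bigr]\le D(1)\,\mathbb E\Bigl[\frac{f(x)^2+f(y)^2}2\,t^{2k+2}\Bigr]=D(1)\,\mathbb E\,t^{2k+2}.$$

The last step holds because the law of $t$ given $x$ does not depend on $x$, and likewise for $y$.

Moreover, $\mathbb E\,t^{2m}\le d^{-m}\,\mathbb E\,Z^{2m}$. Over the cube, $t$ is an average of independent signs, and the bound follows by expanding the power and comparing termwise with Gaussians. Over the sphere, $t$ has the law of $u_1$. For a Gaussian vector, $\mathbb E\,Z^{2m}=d^m\,\mathbb E\,q^m\,\mathbb E\,u_1^{2m}$ with $\mathbb E\,q^m\ge1$, which gives the bound.

Together these estimates give $\sup_{j>k}a_j=O(d^{-k-1})$. So for large $d$,

$$a_0>a_1>\dots>a_k>\sup_{j>k}a_j,$$

and $\kappa_{d,k}=a_k$. Finally, $V_{[k]}\subseteq\bigoplus_{j\ge k}H_j$ gives $\lambda_k\le a_k=r_k\le\lambda_k$. ∎

### C.4 Recovering the Three Limit Theorems

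Yang and Salman deduce their theorem from three limits indexed by degree. Over the cube and the sphere, these concern the scalar $a_k=r_k$.

Over the Gaussian, they concern the operator $A_k$ by which $K$ acts on the radial factor of $R(q)Y(u)$, where $Y$ is a spherical harmonic of degree $k$. Taking $Y=\chi_k$ identifies $A_k$ with the restriction of $K_k$ to the functions $R(q)\chi_k$. Therefore

$$r_k=\mathbb E\,A_k(q,q')\le\|A_k\|_{\mathrm{op}}\le\operatorname{tr}A_k\le\operatorname{tr}K_k.$$

By (8), $d^k$ times each of these quantities tends to $\Phi^{(k)}(0,1,1)$. This recovers all three theorems, whether or not any coefficient vanishes.

## D Universality beyond the Three Distributions

**Proposition D.1.** *Parts (a), (b), and (d) of Theorem 3.1 hold for any sequence of distributions on $\mathbb R^d\setminus\{0\}$ that are invariant under sign flips and permutations, provided that $q\to1$ and $\max_i|u_i|\to0$ in probability and each moment of $q$ is bounded in $d$.*

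*Proof.* Only the lower bound on $r_k$ needs a change. Let $p$ be the sum of $u_{i_1}^2\cdots u_{i_k}^2$ over ordered $k$-tuples of distinct indices. A union bound gives $1-\binom k2\max_iu_i^2\le p\le1$. By symmetry, for every tame $g$,

$$k!\binom dk\,\mathbb E\bigl[g(q)\chi_k^2\bigr]=\mathbb E\bigl[g(q)\,p\bigr]\to g(1).$$

Keeping the same terms of (6) as before gives

$$\binom dkr_k\ge\frac1{\mathbb E\,p}\sum_{\alpha:\,n_\alpha=k}\bigl(\mathbb E[g_\alpha(q)\,p]\bigr)^2,$$

and Fatou's lemma again yields $\liminf\binom dkr_k\ge c_k$. ∎

**Weaker growth conditions.** Polynomial bounds served only to give finiteness and continuity in Lemma B.1, and the first limit in (5) for $g_\alpha$ and $D$. Over the cube and the sphere, $q=1$, so it is enough that the Gaussian second moments in (1) be finite there.

Over the Gaussian, it is enough that $\phi$ (and $\phi'$, for the NTK) be square-integrable against every centered Gaussian, and that $\mathbb E\,D(q)<\infty$ in one dimension $d_0$. Continuity follows as before. The density of $q$ in dimension $d$, divided by its density in dimension $d_0$, is $O(\sqrt d)\,(qe^{1-q})^{(d-d_0)/2}$. This tends to $0$ uniformly outside any neighborhood of $1$. Hence $\mathbb E\,g(q)\to g(1)$ for every continuous $g$ with $|g|\le1+D$, which includes $D$ and each $g_\alpha$.
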